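# Linear Pricing for Assortments of Differentiated Products under General Inelastic Demand

Claude

*Autonomous unpublished manuscript*

A procurement agency posts unit prices for differentiated products whose suppliers have private costs, and consumers choose what to buy. Saban and Weintraub (2021) gave conditions under which this arrangement matches the optimal centralized mechanism: affine demand, finitely many closely spaced costs, and a cost profile at which everyone sells. Like them, we assume inelastic total demand, independent regular costs, interim participation, and prices of unrestricted sign. We show that the two optimal values agree for every continuous concave surplus function and for discrete or continuous costs, provided that each supplier has at least two types and the agency resolves consumer ties. The decentralized value need not be attained. For substitute products whose shares identify price differences, and outside a knife-edge case, we reduce attainment to at most $n-1$ scalar equations, where $n$ is the number of suppliers. With continuous costs these equations hold for every affine demand system. A smooth, strictly positive demand system attains the optimum for all regular continuous costs if and only if it satisfies no identity of logit type. Probit demand passes this test and multinomial logit demand fails it.

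## 1 Introduction

Many public agencies buy through catalogs. The agency selects suppliers and unit prices, and hospitals, schools, and other users then order the products they prefer. Suppliers usually earn only the posted price on each unit they sell. A price therefore has two jobs: it steers consumers toward the right products, and it gives its supplier a reason to report his cost truthfully.

Saban and Weintraub (2021), henceforth SW, asked whether one price can do both jobs without loss. Their main results [SW, Theorems 4.1, 4.2 and G.1] give a positive answer for inelastic total demand under four restrictions. Demand is affine, each supplier has finitely many types and at least three, all suppliers sell at some profile, and adjacent virtual costs are close. We study what happens without these restrictions. Throughout, costs are independent and regular, each supplier has at least two types, and total demand is inelastic.

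Our first result is that none of the four restrictions is needed for equality of the optimal values (Theorem 4.1). Continuity and concavity of gross consumer surplus suffice, with any consumer ties resolved by the agency. However, the decentralized value is a supremum, and approaching it may require increasingly extreme prices.

We therefore ask when the value is attained with bounded prices. Here we assume that products are substitutes, that shares identify price differences, and that at most one supplier has his highest cost exactly on the boundary of exclusion. The prices must solve one equation per type, so possibly a continuum of equations. We show that solvability reduces to at most $n-1$ scalar conditions (Theorem 4.2).

For continuous costs we then identify these conditions (Theorem 4.3). For affine demand there are none. For smooth positive demand, all of them come from identities
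$$\sum_i c_i e^{\beta p_i}d_i(\boldsymbol p)=0,$$
of which multinomial logit is the basic example. This characterizes the smooth positive demand systems that attain the optimum for all regular continuous costs. For discrete costs, we weaken SW's sufficient condition and extend their fine-grid result to every smooth positive system without such an identity (Theorem 4.4).

**Related literature.** The closest work is SW, and we use several of their ideas. The model is theirs, as is the observation that a common shift of all prices is the instrument left for meeting incentive constraints. They also derived the dual identity (5) below for finite types [SW, Lemma G.7], and analyzed it by second differences and by propagation along profiles. They leave continuous types aside [SW, footnote 14].

Choi et al. (2023) continue this line of work by optimizing over pay-as-bid mechanisms. Yang and Zentefis (2023) characterize optimal regulation of an oligopoly with discrete-choice demand, using taxes and subsidies that are unavailable here. Amador and Bagwell (2022) rule out transfers, but consider a single firm.

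Constructing ex-post payments with given interim values is a familiar problem in the study of budget balance (Börgers and Norman 2009). Bounded functions with prescribed marginals are studied by Gutmann et al. (1991). Our marginals carry weights, the market shares, which may vanish. We handle them by the classical route from compactness to closed range and duality. Our classification uses two other classical ideas: finite-dimensional translation-invariant function spaces consist of exponential polynomials, and brackets strongly restrict vector fields on the line, as in Lie's work (see Olver 1995).

## 2 Model

**Suppliers.** There is a set $N$ of $n\ge2$ risk-neutral suppliers. Supplier $i$ has a private unit cost $\theta_i\in\Theta_i\subset(0,\infty)$, with distribution function $F_i$, lowest value $\underline\theta_i$, and highest value $\bar\theta_i$.

**Assumption 2.1 (Costs).** *Costs are independent, and each supplier is of one of two kinds.*

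1. Discrete: *$\Theta_i=\{\theta_i^1<\dots<\theta_i^{m_i}\}$ with $m_i\ge2$ and positive masses $f_i$. The virtual cost is $v_i(\theta_i^1)=\theta_i^1$ and $v_i(\theta_i^k)=\theta_i^k+(\theta_i^k-\theta_i^{k-1})F_i(\theta_i^{k-1})/f_i(\theta_i^k)$ for $k\ge2$.*
2. Continuous: *$\Theta_i=[\underline\theta_i,\bar\theta_i]$ with a continuous positive density $f_i$. The virtual cost is $v_i(\theta_i)=\theta_i+F_i(\theta_i)/f_i(\theta_i)$.*

*In both cases $v_i$ is strictly increasing.*

**Consumers.** Total demand is one, so allocations lie in the simplex $\Delta\subset\mathbb R^n$. The *active set* of an allocation is its support. Given an assortment $Q\subseteq N$ and prices $\boldsymbol p$, consumers choose an allocation supported on $Q$ that maximizes consumer surplus $G(\boldsymbol x)-\boldsymbol p\cdot\boldsymbol x$.

**Assumption 2.2 (Consumer surplus).** *The gross surplus $G:\Delta\to\mathbb R$ is continuous and concave.*

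Assumptions 2.1 and 2.2 hold throughout. Define
$$W(\boldsymbol p)=\max_{\boldsymbol x\in\Delta}\{G(\boldsymbol x)-\boldsymbol p\cdot\boldsymbol x\}.\tag{1}$$
This function is convex and $1$-Lipschitz in the maximum norm, and the negative of any maximizer is a subgradient. The next assumption is needed only for the attainment results.

**Assumption 2.3 (Demand system).** *There is a Borel selection $\boldsymbol d(\boldsymbol p)$ of maximizers in (1) such that:*

1. *$\boldsymbol d(\boldsymbol p+t\mathbf 1)=\boldsymbol d(\boldsymbol p)$ for all $t\in\mathbb R$.*
2. *$d_j$ is nondecreasing in $p_i$ for $j\ne i$.*

*Moreover:*

3. *If $\boldsymbol x$ has active set $Q$ and is an optimal choice from assortment $Q$ at both $\boldsymbol p$ and $\boldsymbol p'$, then $p_i-p_i'$ is constant on $Q$.*

Condition 3 holds when $G$ is differentiable on the relative interior of each face of $\Delta$.

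**Example 2.1 (Affine systems).** We call $\boldsymbol d$ *affine* if two properties hold. First, on the region of prices with active set $Q$ we have $\boldsymbol d_Q(\boldsymbol p)=\boldsymbol b^Q-B^Q\boldsymbol p_Q$, where $B^Q$ is the Laplacian of a connected weighted graph on $Q$, the *substitution graph*. Second, the boundaries of these regions lie in finitely many hyperplanes.

SW's Hotelling model is affine, with ties going to the nearest supplier, and its graph is a path [SW, Remark G.1]. Their quadratic model $G(\boldsymbol x)=\boldsymbol\alpha'\Gamma^{-1}\boldsymbol x-\frac12\boldsymbol x'\Gamma^{-1}\boldsymbol x$ is affine when $\Gamma$ is symmetric, positive definite and strictly diagonally dominant with nonpositive off-diagonal entries. Its graph is complete [SW, Lemma G.2 and proof of Lemma G.3]. Both models satisfy Assumption 2.3.

**Example 2.2 (Random utility).** Consumers maximize $\varepsilon_i-p_i$, where $\boldsymbol\varepsilon$ is integrable and has a positive density on $\mathbb R^n$. Let $G(\boldsymbol x)$ be the largest expected gross utility of an assignment with shares $\boldsymbol x$ (see Anderson et al. 1992). Assumptions 2.2 and 2.3 hold. For Condition 3, note that after a nonuniform price change the products with the largest increase strictly lose total share.

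**Auctioneer.** A direct mechanism has Borel allocations $\boldsymbol x(\boldsymbol\theta)\in\Delta$ and bounded Borel transfers $t_i(\boldsymbol\theta)$. Let $X_i(\theta_i)$ and $T_i(\theta_i)$ be the expectations of $x_i$ and $t_i$ over $\boldsymbol\theta_{-i}$. Incentive compatibility (IC) and individual rationality (IR) require
$$T_i(\theta_i)-\theta_iX_i(\theta_i)\ \ge\ \max\{0,\ T_i(\theta_i')-\theta_iX_i(\theta_i')\}\qquad\text{for all }i,\theta_i,\theta_i'.$$
Problem *Cent* maximizes $\mathbb E[G(\boldsymbol x)-\sum_it_i]$ subject to IC and IR.

Problem *DecLin* also requires an assortment $Q(\boldsymbol\theta)$ and a bounded Borel price function $\boldsymbol p(\boldsymbol\theta)\in\mathbb R^n$ such that $\boldsymbol x(\boldsymbol\theta)$ is an optimal consumer choice and $t_i=p_ix_i$. The bound may depend on the mechanism, so it is no restriction with discrete costs. We write $OPT$ for the supremum of the objective.

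If consumers have several optimal choices, the auctioneer selects one. This convention is vacuous when $G$ is strictly concave. The mechanisms constructed in Theorems 4.2–4.4 do not use it, because they follow the given selection $\boldsymbol d$.

## 3 Centralized Procurement

Given an interim allocation $X_i$, define the information rent of a continuous or a discrete supplier, respectively, by
$$R_i(\theta_i)=\int_{\theta_i}^{\bar\theta_i}X_i(s)\,ds,\qquad R_i(\theta_i^j)=\sum_{k>j}(\theta_i^k-\theta_i^{k-1})X_i(\theta_i^k).$$
We use the following standard facts, due to Myerson (1981). For discrete types, see Vohra (2011) and [SW, Appendix A].

**Lemma 3.1.**

1. *IC and IR imply that $X_i$ is nonincreasing and $T_i\ge\theta_iX_i+R_i$.*
2. *If each $X_i$ is nonincreasing and $T_i=\theta_iX_i+R_i$, then IC and IR hold.*
3. *$\mathbb E[\theta_iX_i+R_i]=\mathbb E[v_iX_i]$.*

Write $\boldsymbol v=(v_i(\theta_i))_{i\in N}$. Every feasible mechanism then satisfies
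$$\mathbb E\Big[G(\boldsymbol x)-\sum_it_i\Big]\le\mathbb E[G(\boldsymbol x)-\boldsymbol v\cdot\boldsymbol x]\le\mathbb E[W(\boldsymbol v)].\tag{2}$$

Under Assumption 2.3, let $\boldsymbol x^*(\boldsymbol\theta)=\boldsymbol d(\boldsymbol v)$, with interim allocations $X_i^*$ and rents $R_i^*$. The share $x_i^*$ is nondecreasing in rivals' costs and, since shares sum to one, nonincreasing in $\theta_i$. Thus $\boldsymbol x^*$ with transfers $T_i^*=\theta_iX_i^*+R_i^*$ is feasible for *Cent* and achieves the bound (2).

## 4 Decentralized Procurement

### 4.1 The Optimal Value under Linear Pricing

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, with consumer ties resolved by the auctioneer,*
$$OPT(DecLin)=OPT(Cent)=\mathbb E[W(\boldsymbol v)].$$

The proof is in Appendix A. A common price shift leaves consumer choices unchanged and pays suppliers in proportion to their shares. After a small perturbation of the allocation, these proportions vary enough across profiles to generate the required interim transfers.

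We say that *the optimum is attained* if some feasible solution to *DecLin* achieves this value. With discrete costs, compactness shows that if the optimum is not attained, prices are unbounded along every maximizing sequence. This can happen even under the hypotheses of [SW, Theorem 4.2].

**Example 4.1.** Let $n=3$ and $G(\boldsymbol x)=-\frac12|\boldsymbol x|^2$. Then $d_i(\boldsymbol p)=\frac13-p_i+\frac13\sum_jp_j$ whenever these three numbers are nonnegative. Costs are uniform on grids of step $0.05$, so virtual costs have step $0.1$:

| Supplier | Costs | Virtual costs |
|---|---|---|
| 1 | $1,\ 1.05,\ 1.1$ | $1,\ 1.1,\ 1.2$ |
| 2 | $1.2,\dots,1.65$ | $1.2,\dots,2.1$ |
| 3 | $1.1,\dots,1.6$ | $1.1,\dots,2.1$ |

Everyone sells when each virtual cost is within $0.2$ of $1.2$, so those hypotheses hold with $d^*=0.2$.

At the top profile $\bar{\boldsymbol\theta}$, the optimal shares are $(\frac{14}{15},\frac1{30},\frac1{30})$. Lowering either rival's cost by one step reduces supplier 2's share to zero, and likewise for supplier 3. Their highest types therefore sell only at $\bar{\boldsymbol\theta}$. Equality in (2) leaves these types no rent, which forces $p_2(\bar{\boldsymbol\theta})=1.65$ and $p_3(\bar{\boldsymbol\theta})=1.6$. But equal positive shares require equal prices, so the optimum is not attained.

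Consequently, [SW, Theorem 4.2] holds as an equality of suprema, by Theorem 4.1, but does not always give an optimal mechanism. Its proof uses that $\bar{\boldsymbol\theta}$ lies in the block of interior profiles [SW, Lemma G.6], which fails here. Similarly, [SW, Example 4.1] shows a failure of attainment, but by Theorem 4.1 the two suprema in that example coincide.

### 4.2 Attaining the Optimum

From now on Assumption 2.3 holds. The prices $\boldsymbol p=\boldsymbol v+\lambda(\boldsymbol\theta)\mathbf 1$ induce $\boldsymbol x^*$ for any function $\lambda$. They deliver the transfers $T_i^*$ exactly when
$$\mathbb E_{\boldsymbol\theta_{-i}}[\lambda x_i^*]=r_i(\theta_i):=R_i^*(\theta_i)-(v_i(\theta_i)-\theta_i)X_i^*(\theta_i)\qquad\text{for all }i,\theta_i.\tag{3}$$

Let $\mathcal G$ be the Banach space of tuples $\boldsymbol g=(g_i)_{i\in N}$ of Borel functions $g_i:\Theta_i\to\mathbb R$ with
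$$\|\boldsymbol g\|=\sum_i\mathbb E[|g_i|X_i^*]<\infty,\tag{4}$$
where tuples at distance zero are identified. Let $K$ be the subspace on which
$$L\boldsymbol g:=\sum_ig_i(\theta_i)x_i^*(\boldsymbol\theta)=0\quad\text{almost surely}.\tag{5}$$

**Definition 4.1.** *Supplier $i$ is* secure *if $X_i^*(\bar\theta_i)>0$,* excludable *if $X_i^*=0$ with positive probability, and* borderline *otherwise.*

A discrete supplier is never borderline, and nobody is borderline if demand is strictly positive. In general, write $\bar v_i=v_i(\bar\theta_i)$. By Conditions 1 and 2 of Assumption 2.3, a borderline supplier has $d_i(t,\bar{\boldsymbol v}_{-i})>0$ for $t<\bar v_i$ and $d_i(t,\bar{\boldsymbol v}_{-i})=0$ for $t>\bar v_i$. His highest virtual cost is thus exactly his choke price, which confines $\bar{\boldsymbol v}$ to a Lebesgue null set.

**Theorem 4.2.** *Suppose that Assumptions 2.1–2.3 hold and at most one supplier is borderline. Then $\dim K\le n-1$, and (3) has a bounded solution if and only if*
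$$\rho(\boldsymbol g):=\sum_i\mathbb E[g_ir_i]=0\qquad\text{for all }\boldsymbol g\in K.\tag{6}$$
*Condition (6) is sufficient for the optimum to be attained. It is also necessary if the maximizer in (1) at $\boldsymbol p=\boldsymbol v$ is almost surely unique.*

The proof is in Appendix B. With discrete costs, the solvability criterion is the linear algebra used by SW. With continuous costs, orthogonality to $K$ gives by itself only approximate solutions, and types near exclusion have arbitrarily small shares. Substitutability supplies the compactness needed for an exact, bounded solution.

### 4.3 Continuous Costs

We call $\boldsymbol d$ *piecewise smooth* if, outside finitely many hyperplanes, it is $C^1$ and its active set is locally constant. We call it *smooth and positive* if it is $C^1$ on $\mathbb R^n$ and all shares are strictly positive.

**Definition 4.2.** *Let $U$ be an open box of prices with constant active set $Q$. A* logit identity *on $U$ is a pair $(\beta,\boldsymbol c)$, with $\beta\in\mathbb R\setminus\{0\}$ and $\boldsymbol c\in\mathbb R^Q\setminus\{\boldsymbol0\}$, such that*
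$$\sum_{i\in Q}c_ie^{\beta p_i}d_i(\boldsymbol p)=0\qquad\text{for all }\boldsymbol p\in U.\tag{7}$$
*A demand system is* logit-free *if it has no logit identity on any box.*

**Proposition 4.1.**

1. *Affine systems are logit-free.*
2. *Probit demand, that is, Example 2.2 with nondegenerate Gaussian $\boldsymbol\varepsilon$, is logit-free.*
3. *Let $\boldsymbol a$ be a random vector with compact support in $(0,\infty)^n$. The mixed logit system $d_i(\boldsymbol p)=\mathbb E[a_ie^{-p_i}/\sum_ja_je^{-p_j}]$ is logit-free if and only if the support of $\boldsymbol a$ spans $\mathbb R^n$.*

For a continuous supplier, define
$$J_i(\beta)=\int_{\underline\theta_i}^{\bar\theta_i}X_i^*(s)\int_{\underline\theta_i}^{s}\big(e^{\beta v_i(s)}-e^{\beta v_i(t)}\big)f_i(t)\,dt\,ds.$$

**Theorem 4.3.** *Suppose that Assumptions 2.1–2.3 hold and all suppliers are continuous. Let $V=\prod_i\big(v_i(\underline\theta_i),v_i(\bar\theta_i)\big)$.*

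1. *If $\boldsymbol d$ is piecewise smooth and logit-free (for instance, affine) and at most one supplier is borderline, then the optimum is attained.*
2. *If $\boldsymbol d$ is smooth and positive, then the optimum is attained if and only if $\sum_ic_iJ_i(\beta)=0$ for every logit identity $(\beta,\boldsymbol c)$ on $V$.*
3. *A smooth and positive system attains the optimum for all continuous cost distributions satisfying Assumption 2.1 if and only if it is logit-free.*

Both results are proved in Appendix C. For intuition, take two suppliers. A nonzero solution of (5) makes the ratio of their shares a function of $v_1$ times a function of $v_2$. That ratio depends only on $v_1-v_2$, so it must be exponential, which is the logit formula.

**Example 4.2 (Multinomial logit).** Let $d_i=a_ie^{-\beta p_i}/\sum_ja_je^{-\beta p_j}$ with $a_i,\beta>0$, and let costs be continuous. Every nonzero $\boldsymbol c$ orthogonal to $\boldsymbol a$ gives a logit identity. Hence $\dim K=n-1$, and the bound in Theorem 4.2 is sharp. The optimum is attained if and only if
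$$J_1(\beta)/a_1=\dots=J_n(\beta)/a_n.$$
This holds for symmetric suppliers. The proof of Theorem 4.3 shows that it fails for some uniform cost distributions.

### 4.4 Discrete Costs

We say that type $\theta_i$ of supplier $i$ is *active at* $\boldsymbol\theta$ if $x_i^*(\boldsymbol\theta)>0$.

**Theorem 4.4.** *Suppose that Assumptions 2.1–2.3 hold and all suppliers are discrete.*

*(a) Let $\boldsymbol d$ be affine. Fix a profile $\boldsymbol w$ with active set $S$ and a type $\theta_i'\ne w_i$ for each $i\in S$. Put $\xi_i=x_i^*(\theta_i',\boldsymbol w_{-i})$. The optimum is attained if the following conditions hold:*

1. *The active set remains $S$ when any one or two members of $S$ switch from $w_i$ to $\theta_i'$.*
2. *Either the substitution graph on $S$ is not bipartite, or its two sides have different sums of $\xi_i$.*
3. *There is a list of profiles, starting with $\boldsymbol w$, in which each later profile has at most one active type that was not active earlier, and in which every type active at $\bar{\boldsymbol\theta}$ is active somewhere.*

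*(b) Let $\boldsymbol d$ be smooth, positive and logit-free, and let $U$ be a nonempty bounded open box. There is $h>0$, depending only on $\boldsymbol d$ and $U$, such that the optimum is attained whenever every point of $U$ is within $h$ of a vector of virtual costs.*

The proof is in Appendix D. Taking $\boldsymbol w=\bar{\boldsymbol\theta}$ makes Condition 3 vacuous. The test then involves only two types of each supplier who sells at the top profile, and it needs neither a fine grid nor a profile at which everyone sells. In the quadratic model, Condition 2 is automatic when $|S|\ge3$.

Part (a) also contains [SW, Theorem G.1] for the systems of Example 2.1. That theorem assumes a product block of profiles at which everyone sells, with three types per supplier, and a reachability property. The block gives Condition 1, and reachability gives Condition 3. A third type gives two different values of one $\xi_i$, so one of the two choices satisfies Condition 2.

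## 5 Conclusions and Extensions

In this model, linear pricing does not lower the supremum of consumer surplus. Its limitation concerns exact implementation, which for smooth positive substitutes and continuous costs can fail only through a logit identity.

Our arguments rely on inelastic total demand and interim participation. As in SW, a price may fall below cost at some profiles, and it may be negative. We do not treat price floors, ex-post participation, or elastic demand. We also leave open attainment with two or more borderline suppliers, although Theorem 4.1 gives the optimal value in that case.

# Main Appendix

## A Proof of Theorem 4.1

By (2), it suffices to construct feasible solutions to *DecLin* whose values approach $\mathbb E[W(\boldsymbol v)]$. Fix $\epsilon>0$.

**Step 1: Reduce to finitely many cells.** Partition each $\Theta_i$ into finitely many cells of positive probability, at least two, labeled $0,1,\dots$ in increasing order. Use singletons for discrete suppliers. For continuous suppliers, use intervals on which $v_i$ varies by at most $\epsilon$.

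Let $\boldsymbol k$ be the profile of cells, $P(\boldsymbol k)>0$ its probability, and $\hat v_i(k_i)=\mathbb E[v_i\mid k_i]$. Each $\hat v_i$ is strictly increasing. For an array $\boldsymbol z$ of allocations $\boldsymbol z(\boldsymbol k)\in\Delta$, put
$$\Phi(\boldsymbol z)=\mathbb E[G(\boldsymbol z)-\boldsymbol v\cdot\boldsymbol z]=\mathbb E[G(\boldsymbol z)-\hat{\boldsymbol v}\cdot\boldsymbol z].$$
The function $\Phi$ is continuous. Let $\hat{\boldsymbol z}(\boldsymbol k)$ be a maximizer in (1) at $\hat{\boldsymbol v}(\boldsymbol k)$. Since $W$ is $1$-Lipschitz, $\Phi(\hat{\boldsymbol z})\ge\mathbb E[W(\boldsymbol v)]-\epsilon$.

Adding the optimality inequalities at two profiles that differ only in coordinate $i$ gives
$$\big(\hat v_i(k_i')-\hat v_i(k_i)\big)\big(\hat z_i(k_i',\boldsymbol k_{-i})-\hat z_i(\boldsymbol k)\big)\le0.$$
Hence the interim allocations of $\hat{\boldsymbol z}$ are nonincreasing.

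**Step 2: Perturb to full rank.** Let $\mathcal A$ be the affine space of real arrays with $\sum_iz_i(\boldsymbol k)=1$ for all $\boldsymbol k$. Let $\mathcal Z\subset\mathcal A$ be the open set of arrays with positive entries and strictly decreasing interim allocations. It contains the array $z_i^0(\boldsymbol k)=e^{-k_i}/\sum_je^{-k_j}$, and also $(1-t)\hat{\boldsymbol z}+t\boldsymbol z^0$ for $0<t\le1$. Therefore
$$\mathcal Z'=\{\boldsymbol z\in\mathcal Z:\ \Phi(\boldsymbol z)>\mathbb E[W(\boldsymbol v)]-2\epsilon\}$$
is nonempty and open in $\mathcal A$.

Let $M(\boldsymbol z)$ be the matrix with a row for each supplier–cell pair $(i,\ell)$, a column for each $\boldsymbol k$, and entries $z_i(\boldsymbol k)\mathbb I\{k_i=\ell\}$. Assign a column to each row by
$$\sigma(i,0)=(\underbrace{0,\dots,0}_{i},1,\dots,1),\qquad\sigma(i,1)=(\underbrace{1,\dots,1}_{i},0,\dots,0),\qquad\sigma(i,\ell)=\ell\boldsymbol e_i\quad(\ell\ge2).$$
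These profiles are distinct, and the $i$th coordinate of $\sigma(i,\ell)$ is $\ell$.

The minor on these columns is a polynomial on $\mathcal A$. If $\boldsymbol z(\sigma(i,\ell))=\boldsymbol e_i$ for all $(i,\ell)$, the corresponding submatrix is the identity. The polynomial is therefore nonzero and cannot vanish on all of $\mathcal Z'$. Choose $\boldsymbol z\in\mathcal Z'$ for which $M(\boldsymbol z)$ has full row rank.

**Step 3: Construct prices.** Each $\boldsymbol z(\boldsymbol k)$ lies in the relative interior of $\Delta$, so $G$ has a supergradient $\boldsymbol\pi(\boldsymbol k)$ there. Thus $\boldsymbol z(\boldsymbol k)$ is an optimal choice from assortment $N$ at prices $\boldsymbol\pi(\boldsymbol k)+\lambda(\boldsymbol k)\mathbf 1$, for any $\lambda(\boldsymbol k)$.

Let $X_i$ be the interim allocation of $\boldsymbol z$ and put $T_i=\theta_iX_i+R_i$. Since $X_i$ is constant on each cell, so is $T_i$. The prices deliver these transfers if, for all $(i,\ell)$,
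$$\sum_{\boldsymbol k:k_i=\ell}z_i(\boldsymbol k)P(\boldsymbol k)\lambda(\boldsymbol k)=\sum_{\boldsymbol k:k_i=\ell}P(\boldsymbol k)\big(T_i(\ell)-\pi_i(\boldsymbol k)z_i(\boldsymbol k)\big).$$
Full row rank gives a solution. The prices take finitely many values. By Lemma 3.1, the mechanism is feasible and has value $\Phi(\boldsymbol z)>\mathbb E[W(\boldsymbol v)]-2\epsilon$. □

## B Proof of Theorem 4.2

In this appendix we drop the stars. The map $L:\mathcal G\to L^1$ satisfies $\|L\boldsymbol g\|_1\le\|\boldsymbol g\|$. Since $0\le R_i\le(\bar\theta_i-\theta_i)X_i$, there is a constant $C$ such that
$$|r_i(\theta_i)|\le CX_i(\theta_i)\qquad\text{for all }i,\theta_i.\tag{8}$$
In particular, $\rho$ is a bounded functional on $\mathcal G$.

### B.1 Preliminary Lemmas

**Lemma B.1.** *Suppose that at most one supplier is borderline. Every bounded sequence $(\boldsymbol g^m)$ in $\mathcal G$ with $\|L\boldsymbol g^m\|_1\to0$ has a convergent subsequence.*

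*Proof.* Let $H_j=\{X_j=0\}$ if $j$ is excludable, and $H_j=\Theta_j$ otherwise. Each $H_j$ is an upper set, and $\kappa=\prod_j\mathbb P(H_j)>0$. Define
$$(E_i\phi)(\theta_i)=\mathbb E_{\boldsymbol\theta_{-i}}\big[\phi(\theta_i,\boldsymbol\theta_{-i})\ \big|\ \theta_j\in H_j\text{ for all }j\ne i\big].$$
This operator has norm at most $1/\kappa$ between the corresponding $L^1$ spaces. Put $Y_i=E_ix_i$. Costs are independent and $x_i$ is nondecreasing in rivals' costs, so conditioning on upper sets gives $Y_i\ge X_i$.

Applying $E_i$ to the definition of $L$ gives
$$g_i^mY_i=E_i(L\boldsymbol g^m)-\sum_{j\ne i}E_i(g_j^mx_j).\tag{9}$$
The first term on the right tends to zero in $L^1$. We consider the other terms according to the status of $j$.

If $j$ is excludable, then $x_j=0$ almost surely on $\{\theta_j\in H_j\}$, and the term vanishes almost everywhere.

If $j$ is secure, split $g_j^m$ into its positive and negative parts. The functions $E_i((g_j^m)^\pm x_j)$ are nondecreasing in $\theta_i$, because $x_j$ is. They lie between $0$ and
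$$\frac{\mathbb E|g_j^m|}{\kappa}\le\frac{\|\boldsymbol g^m\|}{\kappa X_j(\bar\theta_j)},$$
so they are uniformly bounded. By Helly's selection theorem and bounded convergence, they converge in $L^1$ along a subsequence. Choose one subsequence for all pairs $(i,j)$ with $j$ secure.

If there is a borderline supplier $b$, apply (9) first with $i=b$. All terms on the right converge, so $g_b^mY_b$ is Cauchy in $L^1$. Since $X_b\le Y_b$, the sequence $g_b^mx_b$ is also Cauchy in $L^1$. Therefore $E_i(g_b^mx_b)$ converges for every $i\ne b$.

In all cases, (9) now shows that $g_i^mY_i$ is Cauchy in $L^1$ for every $i$. As $X_i\le Y_i$, the subsequence is Cauchy in $\mathcal G$. □

**Lemma B.2.** $\dim K\le n-1$.

*Proof.* Suppose that $K_0\subseteq K$ has dimension $n$, and fix representatives of a basis. Call $\boldsymbol w$ *good* if, for each basis element, (5) holds at $\boldsymbol w$ and at $(\theta_i,\boldsymbol w_{-i})$ for every $i$ and almost every $\theta_i$. By Fubini's theorem, almost every $\boldsymbol w$ is good. Choose good profiles $\boldsymbol w^m\to\bar{\boldsymbol\theta}$ whose discrete coordinates equal their highest values.

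The map $\boldsymbol g\mapsto(g_j(w_j^m))_j$ sends $K_0$ into the hyperplane orthogonal to $\boldsymbol x(\boldsymbol w^m)$. Its kernel therefore contains some $\boldsymbol g^m$ of norm one. For this element,
$$g_i^m(\theta_i)\,x_i(\theta_i,\boldsymbol w^m_{-i})=0\qquad\text{for all }i\text{ and almost every }\theta_i.$$
Along a subsequence the basis coefficients converge. Then $\boldsymbol g^m$ converges pointwise to some $\boldsymbol g\in K_0$ of norm one.

If $X_i(\theta_i)>0$, then $x_i(\theta_i,\boldsymbol\theta_{-i})>0$ for some $\boldsymbol\theta_{-i}$ whose continuous coordinates are below their highest values. By monotonicity, $x_i(\theta_i,\boldsymbol w^m_{-i})>0$ for all large $m$. Hence $g_i=0$ almost everywhere on $\{X_i>0\}$, contradicting $\|\boldsymbol g\|=1$. □

### B.2 Completing the Proof

**Step 1: Condition (6) gives a solution almost everywhere.** We claim that $\operatorname{dist}(\boldsymbol g,K)\le C'\|L\boldsymbol g\|_1$ for some constant $C'$. Otherwise, after scaling and subtracting elements of $K$, we find $\boldsymbol g^m$ with $\operatorname{dist}(\boldsymbol g^m,K)=1$, $\|\boldsymbol g^m\|\le2$, and $L\boldsymbol g^m\to0$. By Lemma B.1 a subsequence converges. Its limit lies in $K$, a contradiction.

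By (6), (8) and the claim, $|\rho(\boldsymbol g)|\le CC'\|L\boldsymbol g\|_1$. Thus $L\boldsymbol g\mapsto\rho(\boldsymbol g)$ is a well-defined bounded functional on a subspace of $L^1$. The Hahn–Banach theorem and the duality $(L^1)^*=L^\infty$ give a bounded Borel $\lambda$ with $\mathbb E[\lambda L\boldsymbol g]=\rho(\boldsymbol g)$ for all $\boldsymbol g\in\mathcal G$. Taking one component of $\boldsymbol g$ to be an indicator and the rest zero shows that (3) holds outside Borel null sets $Z_i\subset\Theta_i$.

**Step 2: Repair the null sets.** Both sides of (3) vanish when $X_i(\theta_i)=0$, so $X_i>0$ on $Z_i$. At each profile where exactly one coordinate $\theta_i$ lies in its set $Z_i$, redefine $\lambda=r_i(\theta_i)/X_i(\theta_i)$. By (8), $\lambda$ remains bounded.

For $\theta_i\notin Z_i$, the change affects only a null set of $\boldsymbol\theta_{-i}$. For $\theta_i\in Z_i$, the new value applies to almost every $\boldsymbol\theta_{-i}$. Hence (3) holds for every type. By Lemma 3.1, assortment $N$ with prices $\boldsymbol v+\lambda\mathbf 1$ is feasible and has value $\mathbb E[W(\boldsymbol v)]$.

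**Step 3: Necessity.** If a bounded $\lambda$ solves (3) almost everywhere, then $\rho(\boldsymbol g)=\mathbb E[\lambda L\boldsymbol g]=0$ for all $\boldsymbol g\in K$.

Now suppose that the maximizer at $\boldsymbol v$ is almost surely unique, and that a mechanism with bounded prices $\boldsymbol p$ attains the optimum. Both inequalities in (2) are then equalities. Its allocation therefore equals $\boldsymbol d(\boldsymbol v)$ almost surely, and its interim transfers equal $\theta_iX_i+R_i$ almost everywhere.

By Condition 3 of Assumption 2.3, $p_i-v_i$ is almost surely constant on the active set. Its common value $\lambda=\sum_i(p_i-v_i)x_i$ is bounded and solves (3) almost everywhere. This gives (6). □

## C Proofs of Proposition 4.1 and Theorem 4.3

### C.1 Proof of Proposition 4.1

*Part 1.* On a box with active set $Q$, each $d_i$ with $i\in Q$ is a nonzero polynomial. For $\beta\ne0$, the linear forms $\beta p_i$ are distinct, so their exponentials are linearly independent over the polynomials. Thus (7) forces $\boldsymbol c=\boldsymbol0$.

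In Parts 2 and 3 demand is real analytic, so an identity on a box extends to $\mathbb R^n$.

*Part 2.* Fix $p_j$ and send all other prices to $+\infty$. For $k\ne j$ we have $d_k\le\mathbb P(\varepsilon_k-\varepsilon_j\ge p_k-p_j)$, so Gaussian tails give $e^{\beta p_k}d_k\to0$. Since $d_j\to1$, we obtain $c_j=0$.

*Part 3.* Put $y_j=e^{-p_j}$. Then
$$\sum_ic_ie^{p_i}d_i(\boldsymbol p)=\mathbb E\Big[\frac{\boldsymbol c\cdot\boldsymbol a}{\boldsymbol a\cdot\boldsymbol y}\Big].\tag{10}$$
If the support does not span $\mathbb R^n$, any nonzero $\boldsymbol c$ orthogonal to it gives an identity with $\beta=1$. Conversely, suppose that the support spans and that (7) holds.

- If $\beta<1$, the limit in Part 2 gives $c_j=0$, because $d_k=O(e^{-p_k})$ when $p_j$ is fixed.
- If $\beta>1$, send $p_k$ alone to $+\infty$. Then $e^{\beta p_k}d_k\to\infty$ while the other terms stay bounded, so $c_k=0$.
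- If $\beta=1$, differentiate (10) with respect to $\boldsymbol y$ in direction $\boldsymbol c$. This gives $\mathbb E[(\boldsymbol c\cdot\boldsymbol a)^2/(\boldsymbol a\cdot\boldsymbol y)^2]=0$, so $\boldsymbol c=\boldsymbol0$. □

### C.2 Auxiliary Lemma

**Lemma C.1.** *Let $U=\prod_iU_i$ be an open box on which $\boldsymbol d$ is $C^1$ with constant active set $Q$. Equip $U$ with a finite product measure of full support. Suppose that Borel functions $g_i:U_i\to\mathbb R$ satisfy*
$$\sum_{i\in Q}g_i(p_i)d_i(\boldsymbol p)=0\tag{11}$$
*almost everywhere. Then $(g_i)_{i\in Q}$ agrees almost everywhere with a linear combination of tuples $(c_ie^{\beta p_i})_{i\in Q}$, where each $(\beta,\boldsymbol c)$ is a logit identity on $U$.*

*Proof.* **Step 1: Regularity.** By Fubini's theorem, there is $\boldsymbol w\in U$ such that, for each $i\in Q$ and almost every $p_i$,
$$g_i(p_i)=-\sum_{j\in Q\setminus\{i\}}g_j(w_j)\frac{d_j(p_i,\boldsymbol w_{-i})}{d_i(p_i,\boldsymbol w_{-i})}.\tag{12}$$
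Replace each $g_i$ by this continuous function. By full support, (11) then holds everywhere on $U$.

Let $K_U$ be the space of continuous solutions of (11). For its elements, (12) holds for every $\boldsymbol w$ and $p_i$. Hence $K_U$ is finite-dimensional and its elements are $C^1$.

**Step 2: Two closure properties.** Differentiate (11) in direction $\mathbf 1$. Demand is constant in that direction, so $\sum_ig_i'd_i=0$. Thus $D\boldsymbol g=(g_i')_i$ defines a linear map from $K_U$ to itself.

On $U$, the convex function $W$ has the continuous subgradient selection $-\boldsymbol d$. Hence $\nabla W=-\boldsymbol d$ there, and $\partial_jd_i=\partial_id_j$. For $\boldsymbol g,\boldsymbol h\in K_U$, applying $\sum_{j\in Q}g_j\partial_j$ to equation (11) for $\boldsymbol h$ gives
$$\sum_ig_ih_i'd_i+\sum_{i,j}g_jh_i\,\partial_jd_i=0.$$
Exchange $\boldsymbol g$ and $\boldsymbol h$ and subtract. The double sums cancel, leaving
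$$\sum_{i\in Q}(g_ih_i'-h_ig_i')\,d_i=0.\tag{13}$$
By bilinearity, (13) also holds on the complexification of $K_U$.

**Step 3: $D$ is diagonalizable over $\mathbb R$.** Let $D\boldsymbol h=\beta\boldsymbol h$ with $\beta\in\mathbb C$ and $\boldsymbol h\ne\boldsymbol0$. Taking $\boldsymbol g=\bar{\boldsymbol h}$ in (13) gives $(\beta-\bar\beta)\sum_i|h_i|^2d_i=0$. Since $d_i>0$ on $Q$, the eigenvalue $\beta$ is real.

A nontrivial Jordan block would then give real tuples $\boldsymbol g\ne\boldsymbol0$ and $\boldsymbol h$ with $D\boldsymbol g=\beta\boldsymbol g$ and $D\boldsymbol h=\beta\boldsymbol h+\boldsymbol g$. Equation (13) would read $\sum_ig_i^2d_i=0$, which is impossible. So $K_U$ is spanned by real eigenvectors of $D$, and these have the form $(c_ie^{\beta p_i})_i$.

**Step 4: Zero is not an eigenvalue.** Suppose that $\boldsymbol c\cdot\boldsymbol d=0$ on $U$, with $\boldsymbol c$ extended by zero outside $Q$. Fix $\boldsymbol p\in U$. For small $t$ we have $W(\boldsymbol p+t\boldsymbol c)=W(\boldsymbol p)$, so $\boldsymbol d(\boldsymbol p)$ is optimal at both price vectors. By Condition 3 of Assumption 2.3, $\boldsymbol c$ is constant on $Q$. That constant equals $\boldsymbol c\cdot\boldsymbol d=0$. □

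### C.3 Proof of Theorem 4.3

Each $v_i$ is a homeomorphism onto an interval, so we may regard $g_i$ as a function of $v_i$. The coordinates of $\boldsymbol v$ are independent and atomless. Their joint law is concentrated on $V$ and has full support there. In particular, every hyperplane has probability zero.

*Part 1.* Up to a null set, $V$ is a countable union of open boxes to which Lemma C.1 applies. Let $\boldsymbol g\in K$. There are no logit identities, so on each box $g_ix_i^*=0$ almost everywhere for every $i$. Hence $\|\boldsymbol g\|=\sum_i\mathbb E[|g_i|x_i^*]=0$. Thus $K=\{\boldsymbol0\}$ and Theorem 4.2 applies.

*Part 2.* All suppliers are secure. The maximizer in (1) is unique because $W$ is differentiable. By Theorem 4.2, attainment is therefore equivalent to (6).

By Lemma C.1 with $U=V$, the space $K$ is the span of the tuples $(c_ie^{\beta v_i})_i$ given by logit identities on $V$. Write $\phi_i=e^{\beta v_i}$. Fubini's theorem and $v_i-\theta_i=F_i/f_i$ give
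$$\mathbb E[\phi_iR_i^*]=\int_{\underline\theta_i}^{\bar\theta_i}X_i^*(s)\int_{\underline\theta_i}^s\phi_i(t)f_i(t)\,dt\,ds,\qquad\mathbb E[\phi_i(v_i-\theta_i)X_i^*]=\int_{\underline\theta_i}^{\bar\theta_i}X_i^*(s)\phi_i(s)F_i(s)\,ds.$$
Subtracting yields $\mathbb E[\phi_ir_i]=-J_i(\beta)$. So (6) is exactly the stated condition.

*Part 3.* Sufficiency follows from Part 2. For necessity, let $(\beta,\boldsymbol c)$ be a logit identity on $U$, and relabel so that $c_1\ne0$. The identity also holds on $U+t\mathbf 1$, so after shrinking and translating $U$ we may assume that it lies in the positive orthant.

Choose $\boldsymbol w$ and $\epsilon>0$ with $\prod_i[w_i,w_i+2\epsilon]\subset U$. Let $\theta_1$ be uniform on $[w_1,w_1+\epsilon]$. For $i\ne1$, let $\theta_i$ be uniform on $[w_i,w_i+\eta]$, where $0<\eta\le\epsilon$. Then $v_i=2\theta_i-w_i$, so Assumption 2.1 holds and $V\subset U$.

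As $\eta\to0$, we have $J_i(\beta)\to0$ for $i\ne1$. The inner integral in $J_1(\beta)$ does not depend on $\eta$ and has the strict sign of $\beta$ for $s>w_1$. Also, $X_1^*$ is at least the positive minimum of $d_1$ on the closed box. Hence $|J_1(\beta)|$ stays bounded away from zero. For small $\eta$ we get $\sum_ic_iJ_i(\beta)\ne0$, and by Part 2 the optimum is not attained. □

## D Proof of Theorem 4.4

No supplier is borderline, so by Theorem 4.2 it suffices to show that $K=\{\boldsymbol0\}$. With discrete costs, (5) holds at every profile.

*Part (a).* Let $\boldsymbol g\in K$ and write $B=B^S$. For $i\in S$, put
$$c_i=g_i(w_i),\qquad\eta_i=g_i(\theta_i')-c_i,\qquad s_i=v_i(w_i)-v_i(\theta_i')\ne0,\qquad\boldsymbol u=B\boldsymbol c.$$

**Step 1: $\boldsymbol g$ vanishes on the types active at $\boldsymbol w$.** At $\boldsymbol w$, equation (5) reads $\boldsymbol c\cdot\boldsymbol x^*_S(\boldsymbol w)=0$. By Condition 1, switching supplier $i$ adds $s_iB\boldsymbol e_i$ to the shares. Equation (5) at the switched profile becomes
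$$s_iu_i+\eta_i\xi_i=0.\tag{14}$$
When both $i$ and $j$ switch, it becomes
$$s_iu_i+s_ju_j+\eta_i(\xi_i+s_jB_{ij})+\eta_j(\xi_j+s_iB_{ij})=0.$$
Subtracting (14) for $i$ and for $j$ leaves $B_{ij}(\eta_is_j+\eta_js_i)=0$. Since $\xi_i,\xi_j>0$, substituting (14) gives
$$u_i/\xi_i=-u_j/\xi_j\qquad\text{on every edge }\{i,j\}.$$

The graph is connected. If it has an odd cycle, then $\boldsymbol u=\boldsymbol0$. Otherwise there is $\tau$ such that $u_i=\tau\xi_i$ on one side and $u_i=-\tau\xi_i$ on the other. Because $\sum_iu_i=\mathbf 1'B\boldsymbol c=0$, Condition 2 forces $\tau=0$.

In both cases $B\boldsymbol c=\boldsymbol0$, so $\boldsymbol c$ is constant. Then $\boldsymbol c\cdot\boldsymbol x_S^*(\boldsymbol w)=0$ gives $\boldsymbol c=\boldsymbol0$.

**Step 2: Propagation.** If $\boldsymbol g$ vanishes on all but one of the active types at a profile, (5) shows that it vanishes on the remaining one. By Condition 3, it therefore vanishes on every type active at $\bar{\boldsymbol\theta}$.

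Now take any $\theta_i$ with $X_i^*(\theta_i)>0$. By monotonicity, this type is active at $(\theta_i,\bar{\boldsymbol\theta}_{-i})$, and every rival who is active there is also active at $\bar{\boldsymbol\theta}$. Hence $g_i(\theta_i)=0$, and $\|\boldsymbol g\|=0$.

*Part (b).* Suppose that no such $h$ exists. Then for each $m$ there is a market whose grid of virtual costs comes within $1/m$ of every point of $U$, and whose space $K$ contains some $\boldsymbol g^m\ne\boldsymbol0$. Regard $\boldsymbol g^m$ as a function of virtual costs.

Fix $\boldsymbol w\in U$ and grid points $\boldsymbol w^m\to\boldsymbol w$. Formula (12), with base point $\boldsymbol w^m$, holds for $\boldsymbol g^m$ on the whole grid. Therefore $\boldsymbol c^m=(g_j^m(w_j^m))_j$ is nonzero. Normalize it to unit length and pass to a subsequence with $\boldsymbol c^m\to\boldsymbol c$. Define the continuous functions
$$g_i(p_i)=-\sum_{j\ne i}c_j\frac{d_j(p_i,\boldsymbol w_{-i})}{d_i(p_i,\boldsymbol w_{-i})}.$$

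For any $\boldsymbol p\in U$ and grid points $\boldsymbol p^m\to\boldsymbol p$, formula (12) gives $g_i^m(p_i^m)\to g_i(p_i)$. Thus $\boldsymbol g$ satisfies (11) on $U$, and $(g_i(w_i))_i=\boldsymbol c\ne\boldsymbol0$. Lemma C.1, applied with Lebesgue measure, now yields a logit identity on $U$. This contradicts the assumption that $\boldsymbol d$ is logit-free. □
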